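# Impartial Balanced Lotteries for Limited Supply

Claude

*Autonomous unpublished manuscript*

**Abstract**

The limited supply auction of Balcan et al. [5] sells an oversubscribed offer "while supplies last" to bidders in random order. Compared with proportional rationing, this loses an $O(1/C)$ fraction of the payoff for one commodity with supply $C$, but order $\sqrt{\log m/C}$ for $m\ge2$ commodities. We ask whether truthfulness forces the square root, and show that it does not. We give a near-linear time rule with loss $O(m\log^3(mC)/C)$ that never exceeds the supply and is truthful for every outcome of its coins, for arbitrary preferences. Its dependence on $C$ is optimal up to logarithms. The rule rests on a lottery in which no bidder can affect her own ticket, yet every prefix of the tickets carries almost exactly its share of the demand. We also prove that the square root is unavoidable for all sequential rules and all truthful nonbossy rules.

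**Keywords:** Mechanism Design, Limited Supply, Rationing, Universal Truthfulness, Discrepancy.

## 1 Introduction

A seller whose offer attracts too much demand must decide whom to turn away. If a bidder's request affects whether she is served, she may gain by requesting something else. The usual remedy is to draw a random order and sell while supplies last. Borgs et al. [9] used this rule for bidders with budgets. Balcan, Devanur, Hartline and Talwar [5] built on it a random sampling auction for arbitrary preferences and many commodities.

Balcan et al. measure an offer by its *estimated payoff*, obtained by scaling all demands down by a common factor until they fit. Suppose each commodity has supply $C$ and each bidder wants at most one unit of it. For one commodity, their analysis of the uniform knapsack algorithm shows that a random order loses at most a $4/C$ fraction of this payoff. With two commodities the loss can be of order $1/\sqrt C$. The front of the queue is a random sample, and its sampling error exhausts one commodity while about $\sqrt C$ units of the other remain.

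A seller who chose the winners by their demands could remove this error. Balcan et al. note that incentives stand in the way of such a choice. However, it is enough for truthfulness that the decision about each bidder ignore *her own* demand. This suggests the question of this paper:

> Can we choose winners who represent the market better than a random sample does, although no bid has any effect on whether its bidder wins?

We show that we can. To see the idea, suppose that we only want to split the bidders into two groups, labeled $+1$ and $-1$, with nearly equal demands.

1. For each bidder $i$, compute a sign $a_i$ from the earlier bids and a sign $b_i$ from her own bid alone.
2. Correlate these computations so that the labels $a_ib_i$ balance the demands.
3. Multiply every label by $b_1b_2\cdots b_n$.

The last step at most exchanges the names of the two groups, so it preserves balance. It also turns the label of bidder $i$ into $a_i\prod_{k\ne i}b_k$, in which her own bid does not appear. The main challenge is the second step. We must also handle fractions other than one half, which themselves depend on the bids, and respect the supply with certainty.

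Let $m$ be the number of commodities, and let $d\le m$ bound the squared Euclidean norm of a bundle. For example, $d$ may be the largest number of items in a bundle. Our results are the following.

- There is a truthful rule with loss $O(\sqrt{md}\,\log^3(mC)/C)$ (Theorem 2).
- Every sequential rule, and every truthful nonbossy rule, has worst-case loss $\Omega(\min\{1,\sqrt{\log m/C}\})$ (Theorem 4). Selling while supplies last is optimal in both classes up to a constant factor.
- For $m\ge2$ and $C\ge d$, every rule has worst-case loss $\Omega(\sqrt d/C)$, even if it ignores incentives (Theorem 5).

Thus, for any fixed $m\ge2$, the supply needed for loss $\epsilon$ falls from $\Theta(1/\epsilon^2)$ to $\tilde\Theta(1/\epsilon)$.

**Earlier work on limited supply.** The rate $\sqrt{\log m/C}$ is the best we know of in earlier work for rules that are exactly feasible and truthful for every outcome of the coins under general preferences. It is also the optimal rate for online packing in random order [3, 14]. Hashimoto [13] extends random priority to obtain asymptotic approximations of large-market mechanisms. If truthfulness is required only in expectation, one may round a fractional allocation in any way that preserves its marginals, as Lavi and Swamy [15] do. A bidder who knows the coins may then gain by lying.

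**Earlier work on hats and discrepancy.** Aggarwal et al. [2] connected bid-independent decisions with hat puzzles in order to derandomize single-item auctions, and Ben-Zwi et al. [8] developed the connection further. The cancellation in step 3 is the familiar parity trick from such puzzles. For a menu of $B$ bundles, the viewpoint of [2] and the rounding method of Beck and Fiala [7] readily give loss $O(Bm/C)$; see Appendix A. That route takes time exponential in the number of bidders. Its loss bound is exponential in $m$ for general bundles, and it gives nothing for divisible goods.

Step 2 simulates the self-balancing walk of Alweiss et al. [4] by means of an identity of Grothendieck [12]. We analyze it with a moment generating function induction like that of Dwivedi and Mackey [10], and we pass from halves to intervals with the Haar basis, as in [6]. These balancing algorithms, and recent optimal ones such as [1], inspect a vector in order to choose its sign. Our contribution is to obtain balance without that dependence.

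Section 2 gives the definitions. Section 3 constructs the lottery, and Section 4 uses it to ration an offer. Section 5 proves the lower bounds, and Section 6 discusses what remains open.

## 2 Preliminaries

There are $m$ commodities, each with supply $C\ge2$. An *offer* $g$ is a finite or infinite menu of options. Each option consists of a payment and a bundle $x\in[0,1]^m$ with $\|x\|_2^2\le d$, where $1\le d\le m$. The menu includes the *null option* of receiving and paying nothing. Unequal supplies $C_j\ge C$ reduce to this case by multiplying all quantities of commodity $j$ by $C/C_j$.

The bidders $S=\{1,\dots,n\}$ have arbitrary preferences over the options. The bid of bidder $i$ describes her preferences and determines a favorite option, whose bundle we denote by $x_i$. Put
$$D=\Big\|\sum_i x_i\Big\|_\infty,\qquad D_{-i}=\Big\|\sum_{k\ne i}x_k\Big\|_\infty,\qquad q=\frac{C}{\max(C,D)}.$$
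Note that $D_{-i}\le D\le D_{-i}+1$. No feasible lottery gives every bidder her favorite with probability greater than $q$.

**Definition 1** *A* rule *for $g$ maps the bids and a random seed to an option for each bidder, and never exceeds the supply. It is* truthful *if, for every seed, bidding one's true preferences is a dominant strategy. Its* loss *is the least $\epsilon\ge0$ such that, for every $n$ and all bids, each bidder receives her favorite with probability at least $(1-\epsilon)q$.*

Suppose payoffs are nonnegative and add over bidders, as for profit or welfare. Let $p(i,g)$ be the payoff when bidder $i$ receives her favorite. The estimated payoff of [5] is
$$\tilde P(S,g)=q\sum_i p(i,g).$$
A rule with loss $\epsilon$ therefore earns at least $(1-\epsilon)\tilde P(S,g)$ in expectation, for all such objectives at once.

**Definition 2** *A rule is* impartial *if each bidder is either* served *her favorite or given the null option, and for every seed the choice between these is unaffected by her own bid.*

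Impartial rules are clearly truthful. We take *while supplies last* to be the impartial rule that serves bidders in random order until some commodity has less than one unit left. (The version in [5] stops at the first bidder who does not fit.) For $m\ge2$ its loss is $O(\sqrt{\log m/C})$; see Appendix B.

The following lemma comes from Grothendieck's proof of his inequality [12]. Let $K=\sinh(\pi/2)<2.31$.

**Lemma 1** *There is a random pair $(\alpha,\beta)$ of functions from the Euclidean unit ball of $\mathbb R^m$ to $\{\pm1\}$ such that $\mathbf E[\alpha(w)\beta(x)]=\langle w,x\rangle/K$ for all $w,x$ in the ball.*

**Proof:** Choose an odd positive integer $R$ with probability $(\pi/2)^R/(K\,R!)$. Independently choose standard Gaussian vectors $\gamma_1,\dots,\gamma_R$ and uniform $U,U'\in[-1,1]$. With $\operatorname{sgn}0=1$, set
$$\alpha(w)=(-1)^{(R-1)/2}\operatorname{sgn}(\|w\|_2-U)\prod_{t=1}^R\operatorname{sgn}\langle\gamma_t,w\rangle,$$
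$$\beta(x)=\operatorname{sgn}(\|x\|_2-U')\prod_{t=1}^R\operatorname{sgn}\langle\gamma_t,x\rangle.$$
The factors involving $U$ and $U'$ have means $\|w\|_2$ and $\|x\|_2$. This settles the case in which either vector is zero. Otherwise let $\kappa$ be the cosine of the angle between them. Each product $\operatorname{sgn}\langle\gamma_t,w\rangle\operatorname{sgn}\langle\gamma_t,x\rangle$ has mean $\frac2\pi\arcsin\kappa$. Hence
$$\mathbf E[\alpha(w)\beta(x)]=\frac{\|w\|_2\|x\|_2}{K}\sum_{R\text{ odd}}\frac{(-1)^{(R-1)/2}(\arcsin\kappa)^R}{R!}=\frac{\|w\|_2\|x\|_2\,\kappa}{K}.\qquad\square$$

## 3 The Impartial Balanced Lottery

In Section 3.1 we define the lottery and show that it is always impartial and balanced. To ensure this, it may withhold some tickets. In Section 3.2 we show that it rarely does so.

### 3.1 The Lottery and Its Balance

Given an integer $L\ge1$ and $\delta\in(0,1)$, put
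$$\Delta=75L\sqrt{md}\,\ln\frac{2m4^L}{\delta},\qquad \Gamma=L\Delta .$$
Tickets are strings in $\{\pm1\}^L$. We multiply strings coordinatewise and identify them with $0,\dots,2^L-1$ in lexicographic order. They are the leaves of a binary tree whose internal nodes are the strings $v$ of length less than $L$.

We place the bidders at leaves one by one. Let $H_v$ be the function on leaves that equals $+1$ below the child $(v,+1)$, equals $-1$ below the child $(v,-1)$, and is zero elsewhere. The *imbalance* at $v$ is the vector
$$W_v=\sum_{i\text{ placed so far}}H_v(\text{leaf of }i)\,x_i .$$

**Definition 3 (Impartial Balanced Lottery, IBL)** *The seed consists of a uniform string $z\in\{\pm1\}^L$ and, for each bidder $i$, a uniform string $s_i\in\{\pm1\}^L$, a uniform level $\ell_i\in\{1,\dots,L\}$, and a pair $(\alpha_i,\beta_i)$ from Lemma 1. All these choices are independent.*

1. *For every bidder $i$, let $b_i$ be the string with $\beta_i(x_i/\sqrt d)$ in position $\ell_i$ and $+1$ elsewhere.*
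2. *For $i=1,\dots,n$:*
   - *If $\|W_v\|_\infty>\Delta$ for some $v$, leave bidders $i,\dots,n$ unplaced and go to step 3.*
   - *Otherwise let $v$ consist of the first $\ell_i-1$ symbols of $s_i$. Obtain $a_i$ from $s_i$ by replacing symbol $\ell_i$ with $-\alpha_i\big(W_v/(\Delta\sqrt m)\big)$. Place bidder $i$ at the leaf $a_ib_i$.*
3. *Give each placed bidder $i$ the ticket $t_i=z\,a_i\prod_{k\ne i}b_k$. The product includes the unplaced bidders.*

**Theorem 1** *Let $A$ be the set of bidders who receive tickets from* IBL.

1. *For every seed, $x_i$ affects neither whether $i\in A$ nor the ticket $t_i$.*
2. *Conditional on $i\in A$, the ticket $t_i$ is uniform.*
3. *For every seed, all bids, and every integer $0\le\tau\le2^L$,*
$$\Big\|\sum_{i\in A:\,t_i<\tau}x_i-\frac{\tau}{2^L}\sum_{i\in A}x_i\Big\|_\infty\le\Gamma .$$
4. *If $D\le2^L$, then $A=S$ with probability at least $1-\delta$.*

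**Proof of parts 1–3:** Given the seed, $x_1,\dots,x_{i-1}$ determine whether $i$ is placed, and they determine $a_i$. Each $b_k$ is determined by $x_k$. This proves part 1. Part 2 holds because $z$ is used only in step 3.

For part 3, let $Z=z\prod_k b_k$. Since $b_i^2$ is the all-ones string, $t_i=Z\,a_ib_i$. Thus each ticket is the bidder's leaf multiplied by the same string $Z$. Let $\phi$ be the indicator of the leaves $w$ with $Zw<\tau$. Its Haar expansion is
$$\phi=\tau2^{-L}+\sum_v\hat\phi_vH_v,$$
where $\hat\phi_v$ is half the difference between the averages of $\phi$ below the two children of $v$. In particular $|\hat\phi_v|\le1/2$.

Multiplication by $Z$ permutes the subtrees at each depth, and the leaves of a subtree form an interval. So at each depth $\phi$ is nonconstant on at most one subtree, and at most $L$ coefficients are nonzero. The vector in part 3 equals $\sum_v\hat\phi_vW_v$. The test in step 2 ensures that $\|W_v\|_\infty\le\Delta+1$ throughout, so this vector has norm at most $L(\Delta+1)/2\le\Gamma$. $\square$

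### 3.2 Concentration Bounds

Fix the bids and a node $v$ of length $\ell-1$. Let $W^i$ be the value of $W_v$ after the first $i$ bidders have been processed. Let $E_i$ be the event that bidder $i$ is placed, with $E_0$ the certain event. Then $E_i\subseteq E_{i-1}$, and $E_i$ is determined by the seeds of the bidders before $i$. Put
$$\rho=2^{-(\ell-1)},\qquad c=KL\Delta\sqrt{md}\ \ge d.$$
On $E_i$ we have $W^i=W^{i-1}+\xi_ix_i$, where $\xi_i=H_v(a_ib_i)$. The next lemma says that this step tends to reduce the imbalance.

**Lemma 2** *Condition on any seeds of bidders $1,\dots,i-1$ for which $E_i$ holds. Then $\mathbf E[\xi_i]=-\rho\langle W^{i-1},x_i\rangle/c$ and $\mathbf E[\xi_i^2]\le2\rho$.*

**Proof:** Given $\ell_i$, all but at most one of the first $\ell-1$ symbols of $a_ib_i$ are copied from $s_i$. So this leaf lies below $v$ with probability at most $2\rho$, which bounds $\mathbf E[\xi_i^2]$.

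If $\ell_i\ne\ell$, then symbol $\ell$ of the leaf is uniform and independent of the preceding symbols, so $\xi_i$ has conditional mean zero. With probability $\rho/L$ we have $\ell_i=\ell$ and $s_i$ begins with $v$. In that case
$$\xi_i=-\alpha_i\big(W^{i-1}/(\Delta\sqrt m)\big)\,\beta_i\big(x_i/\sqrt d\big),$$
which has mean $-\langle W^{i-1},x_i\rangle/(K\Delta\sqrt{md})$ by Lemma 1. In the remaining case $\xi_i=0$. $\square$

**Lemma 3** *For every $i$ and every $\lambda\in\mathbb R^m$ with $\|\lambda\|_2\le1/\sqrt d$,*
$$\mathbf E\big[\mathbf 1_{E_i}e^{\langle\lambda,W^i\rangle}\big]\le e^{2c\|\lambda\|_2^2}.$$

**Proof:** We use induction on $i$; the case $i=0$ is clear. Let $u=\langle\lambda,x_i\rangle\in[-1,1]$ and $\lambda'=\lambda-(\rho u/c)x_i$. Since $\rho\|x_i\|_2^2\le c$,
$$\|\lambda'\|_2^2=\|\lambda\|_2^2-\frac{2\rho u^2}{c}+\frac{\rho^2u^2\|x_i\|_2^2}{c^2}\le\|\lambda\|_2^2-\frac{\rho u^2}{c}.\tag{1}$$
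In particular the induction hypothesis applies to $\lambda'$.

Condition as in Lemma 2. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives
$$\mathbf E[e^{u\xi_i}]\le\exp\big(-\rho u\langle W^{i-1},x_i\rangle/c+2\rho u^2\big).$$
Multiply by $e^{\langle\lambda,W^{i-1}\rangle}$ and average over the earlier seeds. Using $E_i\subseteq E_{i-1}$, the induction hypothesis, and (1), we obtain
$$\mathbf E\big[\mathbf 1_{E_i}e^{\langle\lambda,W^i\rangle}\big]\le e^{2\rho u^2}\,\mathbf E\big[\mathbf 1_{E_{i-1}}e^{\langle\lambda',W^{i-1}\rangle}\big]\le e^{2\rho u^2+2c\|\lambda'\|_2^2}\le e^{2c\|\lambda\|_2^2}.\qquad\square$$

**Proof of Theorem 1, part 4:** Apply Lemma 3 with $\lambda=\pm\frac{\Delta}{8c}e_j$, whose norm is at most $1/\sqrt d$. By Markov's inequality and $32K<75$,
$$\mathbf{Pr}\big[E_i\text{ and }|W^i_j|\ge\Delta/2\big]\le2e^{-\Delta^2/(32c)}\le\frac{\delta}{m4^L}.\tag{2}$$
Call $i$ a *checkpoint* for commodity $j$ if $\lfloor\sum_{k\le i}x_{kj}\rfloor>\lfloor\sum_{k<i}x_{kj}\rfloor$. Each commodity has at most $D\le2^L$ checkpoints, and they do not depend on the seed.

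If some bidder is unplaced, then $E_i$ holds and $|W^i_j|>\Delta$ for some $v$, $j$ and $i$. Let $i'$ be the last checkpoint for $j$ that is at most $i$, or $0$ if there is none. Bidders $i'+1,\dots,i$ together demand less than one unit of $j$. Hence $|W^{i'}_j|>\Delta-1\ge\Delta/2$. It follows that $i'\ne0$ and that the event in (2) occurs at a checkpoint. There are at most $2^L\cdot m\cdot2^L$ choices of node, commodity and checkpoint, so a union bound completes the proof. $\square$

## 4 Rationing an Offer

**Theorem 2** *Every offer has an impartial, and hence truthful, rule with loss*
$$O\!\left(\frac{\sqrt{md}\,\log^3(mC)}{C}\right).$$

We first treat markets whose total demand is bounded, and then remove the bound. Throughout we run IBL with
$$N=8mC^3,\qquad L=\lceil\log_2(4N)\rceil,\qquad\delta=1/C,$$
so that $\Gamma=O(\sqrt{md}\log^3(mC))$. We will prove that the loss is at most $(\Gamma+6)/C$. We may assume $\Gamma+6<C$, since otherwise it suffices to serve nobody.

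### 4.1 Bounded Demand

**Definition 4** *The* cutoff rule *runs* IBL *and serves bidder $i$ if she has a ticket and*
$$t_i<\tau_i:=\left\lfloor\frac{2^L(C-\Gamma)}{\max(C,D_{-i}+1)}\right\rfloor.$$

**Lemma 4** *The cutoff rule is impartial and never exceeds the supply. If $D\le2^L$, it serves each bidder with probability at least $(1-\epsilon_0)q$, where $\epsilon_0=(\Gamma+3)/C$.*

**Proof:** Impartiality follows from part 1 of Theorem 1, because $\tau_i$ ignores $x_i$.

Let $M=\max(C,D)$ and $\tau=\lfloor2^L(C-\Gamma)/M\rfloor$. Every $\tau_i$ is at most $\tau$, so every served bidder has a ticket below $\tau$. By part 3, the served bidders demand at most $\tau2^{-L}D+\Gamma\le C$ of each commodity.

If $D\le2^L$, then $M\le2^L$ as well. By parts 2 and 4, bidder $i$ is served with probability at least
$$(1-\delta)\frac{\tau_i}{2^L}\ge(1-\delta)\Big(\frac{C-\Gamma}{M+1}-\frac1M\Big)\ge(1-\delta)\frac{C-\Gamma-2}{M}\ge(1-\epsilon_0)q.\qquad\square$$

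### 4.2 Arbitrary Demand

When demand is very large, we first thin the market at random. We keep enough bidders that the relative sampling error is only $1/C$. The thinning rate is a consensus estimate in the sense of Goldberg and Hartline [11].

**Definition 5** *Draw $U$ uniformly from $[0,1)$ and let $h(y)=\max\{0,\lfloor\log_2(y/N)+U\rfloor\}$, with $h(0)=0$.*

1. *Draw an independent uniform number in $[0,1]$ for each bidder. Let $S'$ consist of the bidders whose numbers are at most $2^{-h(D)}$.*
2. *Run the cutoff rule on $S'$.*
3. *Among the bidders it selects, serve those with $h(D_{-i})=h(D_{-i}+1)$.*

**Proof of Theorem 2:** The rule respects the supply by Lemma 4. Whether bidder $i$ passes the test in step 3 does not depend on her bid. If she passes, then monotonicity of $h$ shows that $h(D)$, and therefore $S'$, is the same whatever she bids. Impartiality now follows from Lemma 4.

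She can fail the test only if $D_{-i}+1>N$. In that case she fails with probability at most
$$\log_2(1+1/D_{-i})\le\frac{2}{N-1}\le\frac1C .$$
Fix a value of $U$ for which she passes, and write $h=h(D)$. If $h=0$, then $S'=S$ and $D<2N$, so Lemma 4 applies directly.

If $h\ge1$, then $\mu=2^{-h}D$ lies between $N/2$ and $2N$, and $q=C/D$. Condition on $i\in S'$, an event of probability $2^{-h}$. For each commodity, the demand of $S'\setminus\{i\}$ has mean and variance at most $\mu$. By Chebyshev's inequality, all $m$ of these demands are at most $\mu+\mu/(2C)$ except with probability at most $4mC^2/\mu\le1/C$. When they are, the largest total demand $D'$ of $S'$ satisfies
$$\max(C,D')\le1+\mu+\frac{\mu}{2C}\le\Big(1+\frac1C\Big)\mu\le2^L.$$
Lemma 4 then selects $i$ with probability at least $(1-\epsilon_0)(1-1/C)C/\mu$.

Since $2^{-h}C/\mu=q$, averaging over $U$ shows that $i$ is served with probability at least
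$$(1-1/C)^3(1-\epsilon_0)q\ge\Big(1-\frac{\Gamma+6}{C}\Big)q.\qquad\square$$

### 4.3 Choosing the Offer

The auction of [5] also chooses the offer from a finite class $\mathcal G$. That choice costs nothing when the best offer leads by more than about two bidders' influence. Let all payoffs be determined by the bids and lie in $[0,p_{\max}]$, and let $\widetilde{\mathrm{OPT}}=\max_{g\in\mathcal G}\tilde P(S,g)$.

**Corollary 3** *There is an auction, truthful and feasible on all inputs, with the following guarantee. If the estimated payoff of the best offer exceeds that of every other offer by more than $2p_{\max}+2\widetilde{\mathrm{OPT}}/C$, then the expected payoff is at least*
$$\Big(1-O\big(\sqrt{md}\,\log^3(mC)/C\big)\Big)\widetilde{\mathrm{OPT}}.$$

**Proof:** Write $\tilde P_{-i}(g)=\tilde P(S\setminus\{i\},g)$. Whatever bidder $i$ bids,
$$\tfrac{C}{C+1}\tilde P_{-i}(g)\le\tilde P(S,g)\le\tilde P_{-i}(g)+p_{\max}.\tag{3}$$
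Call $i$ *settled* if some $g$ satisfies $\frac{C}{C+1}\tilde P_{-i}(g)>\tilde P_{-i}(g')+p_{\max}$ for all $g'\ne g$. Run the rule of Theorem 2 on a best offer $g^*$, and serve the selected bidders who are settled. Being settled does not depend on one's own bid, and by (3) a settled bidder cannot change $g^*$. So the auction is truthful.

By (3), we also have
$$\tfrac{C}{C+1}\tilde P_{-i}(g^*)\ge\widetilde{\mathrm{OPT}}-\widetilde{\mathrm{OPT}}/C-p_{\max},\qquad \tilde P_{-i}(g')\le\tilde P(S,g')+\widetilde{\mathrm{OPT}}/C.$$
Under the stated margin, every bidder is therefore settled. $\square$

## 5 Lower Bounds

### 5.1 Sequential and Nonbossy Rules

In IBL, later bids affect earlier tickets, and losing bids affect who wins. We now show that both features are necessary.

**Definition 6** *A rule is* sequential *if, for each seed, it visits bidders one at a time, each at most once, and gives the visited bidder her best option from a submenu containing the null option. The next bidder and her submenu may depend on all bids seen so far. Unvisited bidders receive the null option.*

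*A rule is* nonbossy *[17] if, for each seed, a change of bid that leaves the bidder's own option unchanged leaves every option unchanged.*

**Theorem 4** *For all integers $m,C\ge2$ there is an offer for which every sequential rule, and every truthful nonbossy rule, has loss $\Omega(\min\{1,\sqrt{\log m/C}\})$.*

To construct the offer, form $r=\lfloor m/2\rfloor$ pairs of commodities. There is one non-null option for each $y\in\{\pm1\}^r$. It contains one unit from each pair, as specified by $y$, and all these options have the same price. A bidder of *type* $y$ ranks option $y$ first, the null option last, and the others in a fixed strict order.

Draw the types $y_1,\dots,y_n$ independently and uniformly. Call a bidder a *winner* if she receives a non-null option. Each winner uses a unit of the first pair, so there are at most $2C$ winners. The next lemma shows that the winners are no more representative than a random sample.

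**Lemma 5** *Fix the seed of a sequential or truthful nonbossy rule. Add fresh independent uniform types to the winners' types until there are $2C$ in all. The resulting multiset is distributed as that of $2C$ independent uniform types.*

**Proof:** Let $V$ be the set of winners, and let $f$ be a positive function on types with mean $\bar f=1$. We claim that
$$\mathbf E\prod_{i\in V}f(y_i)=1.\tag{4}$$

In a sequential rule, a bidder wins exactly when her submenu contains a non-null option. This is decided before her type is seen. The product over the winners visited so far is therefore a martingale, which gives (4).

In a truthful rule, a loser remains a loser when her type changes, since she ranks the null option last. If the rule is nonbossy, the whole outcome is then unchanged. Changing the losers' types one at a time shows that the profiles split into disjoint cells. Each cell has a constant winner set $V$, fixes the types in $V$, and leaves all other types free. Now draw the types independently with density $f$ relative to the uniform distribution. This multiplies the probability of each cell by $\prod_{i\in V}f(y_i)$. The new probabilities sum to one, which gives (4).

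The added types contribute independent factors of mean one. The full product always has $2C$ factors, so by scaling its expectation is $\bar f^{\,2C}$ for every positive $f$. As a polynomial in the values of $f$, this is the generating function of the uniform multinomial distribution. Comparing coefficients proves the lemma. $\square$

**Proof of Theorem 4:** Let $B_k$ count the types in the completed multiset whose $k$th sign is $+1$. By Lemma 5, $B_1,\dots,B_r$ are independent $\mathrm{Bin}(2C,1/2)$ variables. Let $F$ be the number of bidders who receive their favorites. The supply of pair $k$ gives
$$F\le\min(B_k,C)+\min(2C-B_k,C)=2C-|B_k-C|.$$

We use the standard estimate $\mathbf{Pr}[B_k\ge C+t]\ge\frac1{15}e^{-8t^2/C}$ for integers $0\le t\le C/4$ [16, Section 7.3]. Let $t_0=\min\{C/4,\sqrt{C\ln(2r)/8}\}$. Each $B_k$ is at least $C+\lfloor t_0\rfloor$ with probability at least $1/(30r)$, so with constant probability one of them is. Also $\mathbf{Pr}[B_1\ne C]\ge1/2$, which covers the case $t_0<1$. Hence $\mathbf E F\le2C-\Omega(t_0)$ for every seed and every $n$.

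A rule with loss $\epsilon$ has $\mathbf EF\ge(1-\epsilon)\mathbf E[nq]$. As $n\to\infty$ we have $D/n\to1/2$, and so $nq\to2C$, almost surely. Fatou's lemma now gives $\epsilon=\Omega(t_0/C)$. $\square$

### 5.2 Arbitrary Rules

The last bound adapts the standard Hadamard example from discrepancy theory.

**Theorem 5** *For $m\ge2$ and $C\ge d$ there is an offer for which every rule, truthful or not, has loss at least $\sqrt d/(32C)$.*

**Proof:** Let $r$ be the largest power of two with $r-1\le\min(d,m/2)$. Then $2\le r\le2C$ and $r>d/4$. Choose $T\in[2C,4C]$ such that $T/r$ has fractional part $1/2$.

Take an $r\times r$ Hadamard matrix $(H_{tk})$ whose first column is all ones, and assign a pair of commodities to each other column. Option $t$ contains $2C/T$ units of the member of pair $k$ specified by $H_{tk}$, for each $k\ge2$. Take $n\ge T$ bidders, with equally many favoring each option. Then $nq=T$.

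In any feasible outcome, let $u_t$ count the bidders who favor and receive option $t$. Put $F=\sum_tu_t$ and $w_k=\sum_tH_{tk}u_t$. Feasibility gives $F+|w_k|\le T$ for $k\ge2$, and orthogonality gives
$$\sum_{k\ge2}w_k^2=r\sum_t(u_t-F/r)^2.$$
If $F>T-r/4$, then $F/r$ is at distance at least $1/4$ from every integer, so some $|w_k|$ with $k\ge 2$ is at least $\sqrt r/4$. Thus $F\le T-\sqrt r/4$ in every case. The loss is at least $\sqrt r/(4T)\ge\sqrt d/(32C)$. $\square$

## 6 Conclusions, Discussion and Open Problems

The $1/C$ guarantee of the uniform knapsack algorithm extends truthfully to any fixed number of commodities, up to logarithmic factors. No sequential or truthful nonbossy rule achieves this. For strict preferences, a rule is nonbossy if no pair of bidders can help one of its members without harming the other. So the improvement necessarily gives up that form of resistance to collusion.

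**Computational Issues.** Each bidder changes only $L$ imbalance vectors, and only those need to be tested or stored. The functions of Lemma 1 take $O(m)$ expected operations to sample and evaluate. The rule therefore uses $O(nm\log(mC))$ expected arithmetic operations and random draws. It asks each bidder only for her favorite option.

**Open Problems.** Theorems 2 and 5 differ by a factor of $\sqrt m$ and logarithms, and our bound improves on a random order only when $C$ exceeds $md$ by a polylogarithmic factor. We do not know whether the factor $\sqrt m$ is a real cost of truthfulness. Also, Corollary 3 promises nothing without its margin, so we have not improved the worst-case cost of choosing among nearly tied offers.

## A Small Menus

For comparison, we record what the methods of [2, 7] give directly. For a fixed finite menu they remove the logarithms from Theorem 2, at the cost of exponential time.

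**Lemma 6** *An offer with $B$ distinct bundles has an impartial rule with loss at most $(Bm+1)/C$.*

**Proof:** Assume $Bm<C$. For each bidder $i$ and each list $x_{-i}$ of the other bidders' bundles, create a variable $a(i,x_{-i})$ with initial value $(C-Bm)/\max(C,D_{-i}+1)$. For each profile $x$ and commodity $j$, create the row $\sum_i a(i,x_{-i})x_{ij}$. Every row starts at $C-Bm$ or less.

Each variable occurs in $B$ profiles, so its coefficients sum to at most $Bm$. Call a row *heavy* if its coefficients on the fractional variables sum to more than $Bm$. While fractional variables remain, they outnumber the heavy rows. So there is a line through the current point that preserves all heavy rows and all integral variables. Move to one of the two ends of its intersection with the unit cube, with probabilities that make the expected move zero. Repeat until every variable is integral.

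Once a row is no longer heavy, it changes by at most $Bm$ in total. Serving $i$ when $a(i,x_{-i})=1$ is therefore feasible and impartial. She is served with probability equal to the initial value, which is at least $(C-Bm-1)/\max(C,D)$. $\square$

## B The Loss of Selling While Supplies Last

Generate the random order by independent uniform arrival times in $[0,1]$. Consider a bidder who arrives at time $(1-\eta)q$, where $2/C\le\eta\le1$. She is refused only if the earlier arrivals demand more than $C-1\ge(1-\eta/2)C$ of some commodity. Each such demand has mean at most $(1-\eta)C$ and variance at most $C$. By Bernstein's inequality, she is refused with probability at most $me^{-\eta^2C/10}$. Integrating over her arrival time shows that, for $m\ge2$, the loss is at most
$$\frac2C+\int_0^1\min\{1,me^{-\eta^2C/10}\}\,d\eta=O\Big(\sqrt{\frac{\log m}{C}}\Big).$$
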